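# An optimal deterministic algorithm for convex cost aggregate production models on networks of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study single product aggregate production planning with bounds on production, inventory and backorders. Every cost is a convex function, known only through an oracle that returns a value and a slope. With a fixed number of facilities and bounded lead times, the model is a flow problem on a network of bounded treewidth. Suppose such a network has $m$ arcs, slopes of absolute value at most $C$ and flow ranges at most $U$. For $0<\varepsilon\le CU$ we find a feasible flow within $\varepsilon$ of the minimum cost in $O(m\log(mCU/\varepsilon))$ arithmetic operations and oracle calls. Every deterministic algorithm needs this many calls, up to a constant factor, even for one facility. With integer data and integer valued costs, an exact integer optimum is found in $O(m\log(mCU))$ operations.

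**Keywords:** Aggregate scheduling, convex cost flow, treewidth, computational complexity

## Introduction

Bowman [4] cast the choice between regular time and overtime production as a transportation problem. Erenguc and Tufekci [10] allowed time varying costs and bounds on inventory and backorders, and solved the resulting $T$ period model in $O(T^2)$ operations. They noted that further sources of production can be accommodated. Sources used in order of unit cost amount to a convex production cost. The general form of their question is therefore how much work is needed when the costs are convex, as in Veinott [21] and Klein [17].

For linear costs $O(T\log T)$ operations suffice; see Booth and Tarjan [3] and Ahuja and Hochbaum [1]. Convex costs are usually treated by scaling [15]. For integer production with convex production costs and demands at most $U$, the bound in [1] is $O(T\log T\log U)$. Hochbaum [14] and Vidal, Gribel and Jaillet [22] give bounds of the same form for allocation problems with nested constraints. All of these pay a factor $\log T$ for each digit of the solution.

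Models with several facilities lead to networks of bounded treewidth. There, interior point methods pay a polylogarithmic factor per digit [8,9]. On general networks the factor is $m^{o(1)}$ for convex costs with suitable barrier functions [6], and polylogarithmic in expectation for linear costs [18]. For costs given by an oracle, Dong et al. [7] use a nearly linear number of calls, but do not obtain a comparable running time.

In this paper we remove the extra factor on all networks of bounded treewidth. We halve a bound on the optimality gap in $O(m)$ operations, and we show that the resulting algorithm is optimal among deterministic oracle algorithms. The costs need not be smooth or strictly convex. To our knowledge the bound is new even for one facility.

Our accuracy refers to cost, so our bound contains $\log C$, which those of [1,14,22] do not. For integer costs with $C$ polynomial in $T$ and $U$, it improves the convex cost bound of [1] by a factor of order $\min\{\log T,\log U\}$. It does not improve the $O(T\log T)$ bound for the linear model of [10].

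Several ingredients are known. Passing cuts up a tree is nested decomposition, and geometric grids for value functions appear in [13]. Averaging flows while making heavily used arcs dearer follows [11]. Repeating a rough solver on a residual problem is used in [20], and our primal and dual margins are modeled on interior point methods. The main new device is a stock of partial flows kept by each part of the network. It prevents most local corrections from traveling up the tree.

## Problem statement

We use the following notation for $t=1,\dots,T$:

- $d_t$: demand;
- $x_t$, $K_t$: production and its upper bound;
- $I_t$: ending inventory, negative if there are backorders;
- $S_t$, $\beta_t$: bounds on inventory and backorders;
- $a_t(\cdot)$, $h_t(\cdot)$: convex costs of production and of holding or backordering.

The one facility model is

$$
\begin{aligned}
\text{(P1)}\quad\text{Minimize}\quad&\sum_{t=1}^T\bigl(a_t(x_t)+h_t(I_t)\bigr),\\
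\text{subject to}\quad&I_t=I_{t-1}+x_t-d_t,\quad 0\le x_t\le K_t,\quad-\beta_t\le I_t\le S_t,\\
&I_0=I_T=0.
\end{aligned}
$$

It is a special case of the following problem on a network with $m\ge2$ arcs, no loops and no isolated nodes:

$$
\begin{aligned}
\text{(P2)}\quad\text{Minimize}\quad&\sum_e f_e(x_e),\\
\text{subject to}\quad&\text{a prescribed net inflow at every node},\quad l_e\le x_e\le u_e .
\end{aligned}
$$

Here $u_e-l_e\le U$ and $f_e$ is convex on $[l_e,u_e]$. At any point of this interval an oracle returns the value of $f_e$ and a subgradient of absolute value at most $C$. An *operation* is an oracle call, an arithmetic operation or a comparison of real numbers.

We assume that the network has treewidth at most a constant $w$, on which all hidden constants may depend. The network of (P1) has $w=2$. With $n$ facilities and shipping lead times of at most $L\ge1$ periods, one can take $w=n(L+1)$: each bag holds the source and the nodes of $L+1$ consecutive periods.

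A *tension* is a vector $y$ with $y_e=\pi_j-\pi_i$ on every arc $e=(i,j)$, for some node prices $\pi$. Tensions are orthogonal to circulations.

## A block representation of (P2)

Add one new node. For each arc, join both of its ends to the new node by arcs with zero bounds and zero cost. Each original arc now lies in its own triangle. From here on $m$ counts the new arcs too.

We arrange the arcs as the leaves of a rooted binary tree. The arcs below a tree vertex form a *block* $v$, with size $|v|$ and height $h(v)$. The *boundary* $\partial v$ consists of the nodes that meet arcs both inside and outside $v$.

**Lemma 1.** *In $O(m\log m)$ operations the tree can be chosen so that every block is connected, has at most $k=4w+5$ boundary nodes, and has height $O(\log(2|v|))$.*

**Proof.** Compute a tree decomposition of width $w$ of the original network in linear time [2]. Attach each arc as a leaf to a bag containing its ends, and duplicate bags until all degrees are at most three. The arcs on the two sides of a tree edge share at most $w+1$ nodes.

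Cut this tree recursively into pieces, discarding those without arcs. If a piece meets at most two deleted edges, delete an edge that leaves at most two thirds of its arcs on either side. If it meets three, delete the vertex at which the paths between them meet. This gives at most three pieces, each meeting at most two deleted edges, and we record it as two binary splits.

The number of arcs falls by a constant factor every three levels, and each level takes $O(m)$ operations. Each resulting set meets at most four deleted edges. Finally replace each arc by its triangle. The triangles share the new node, so all blocks are connected. □

Blocks of equal height are disjoint. Hence, for some constant $\xi<1$,

$$1/|v|=O(\xi^{h(v)}),\qquad\text{and there are }O(m\xi^h)\text{ blocks of height }h. \tag{1}$$

The next lemma uses the idea of [12].

**Lemma 2.** *For any finite arc bounds, $O(m)$ further operations find a feasible flow or show that none exists.*

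**Proof.** Consider the flows on a block that respect the bounds and the balance equations away from $\partial v$. Let $z$ be their net inflow vector on $\partial v$, and write $z(S)=\sum_{i\in S}z_i$. By Hoffman's circulation theorem, the attainable $z$ are described by the value of $z(\partial v)$ and one upper bound on each $z(S)$. These bounds, or infeasibility, follow from those of the two children by linear programs of constant size. A pass from the root down then splits each $z$ between the children. □

## A linear time algorithm for a normalized problem

Each phase of the main algorithm will produce the problem

$$\text{(P3)}\quad\text{Minimize}\quad\sum_e W_e(x_e)\quad\text{over all circulations }x.$$

The $W_e$ are finite convex functions on the real line. We know numbers $r_e\ge1$ and $s_e>0$ with

$$W_e(u)\ge r_e+s_e|u|\ \text{ for all }u,\qquad W_e(u)\le2r_e\ \text{ if }s_e|u|\le1/r_e. \tag{2}$$

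Fix a constant $0<\eta\le1/50$. We assume a subroutine that, given $u$, uses $O(\log(2r_e))$ operations to return a line that lies below $W_e$ and is within $\eta$ of it at $u$. Put $R_v=\sum_{e\in v}r_e$, and let $R$ be the sum over all arcs.

We shall solve (P3) with error $O(\eta R)$ in $O(R)$ operations. The difficulty is that any single arc may account for much of the optimal cost. We cannot afford to examine every arc at all scales, or to report every finding to the root.

### Cuts and grids

For each block put

$$\kappa_v=1+\frac{\eta}{(h(v)+1)^2},\qquad\rho_v=\frac{\kappa_v-1}{4k}.$$

The product of the $\kappa_v$ along any path from the root to a leaf is at most $K=1+2\eta\le1.04$. We omit the subscript when the block is clear.

A *cut* of $v$ is a pair $(\pi,\tau)$, where $\tau$ is a number and $\pi$ is a price vector on $\partial v$, taken up to an additive constant. Sets of cuts will always be convex and closed under increasing $\tau$. For such a set $B$, for $\lambda\ge0$ and for a vector $z$ on $\partial v$ with sum zero, define

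$$\varphi_B(\lambda,z)=\max_{(\pi,\tau)\in B}\{\pi\cdot z+(3R_v-\tau)\lambda\}.$$

We call this the *value* of $(\lambda,z)$. The pair stands for a fraction $\lambda$ of a flow on the block, with $z$ the boundary inflow of that fraction.

At a leaf $e$ we identify $z$ with the arc flow $x$, and $\pi$ with the price difference $y$. A cut $(y,\tau)$ is *valid* if $W_e(u)\ge yu+3r_e-\tau$ for all $u$. By (2), the cuts $(\pm s_e,2r_e)$ are valid, and every valid cut satisfies

$$\tau\ge r_e,\qquad|y|\le\tau r_es_e. \tag{3}$$

Each block maintains a polyhedral set $B_v$ of cuts, with value function $\varphi_v$. Let $v$ have children $v'$ and $v''$. Define $B_v^+$ as the set of pairs $(\pi|_{\partial v},\tau'+\tau'')$, where $\pi$ is defined on $\partial v'\cup\partial v''$, $(\pi|_{\partial v'},\tau')\in B_{v'}$ and $(\pi|_{\partial v''},\tau'')\in B_{v''}$. Extending vectors by zeros, linear programming duality gives

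$$\varphi_{B_v^+}(\lambda,z)=\min_{z'+z''=z}\{\varphi_{v'}(\lambda,z')+\varphi_{v''}(\lambda,z'')\}. \tag{4}$$

Measure undirected distances within $v$ using the lengths $s_e$. For a nonempty proper subset $S$ of $\partial v$, let $\Delta_S$ be the distance from $S$ to $\partial v\setminus S$. One upward pass computes all boundary distances. If $\chi_S$ is the indicator vector of $S$, then $\pm\Delta_S\chi_S$ is 1-Lipschitz for this distance.

Up to a constant, every $\pi$ equals $\sum_i\alpha_i\chi_{S_i}$, with fewer than $k$ nested sets $S_i$ and $\alpha_i\ge0$. We call $(\pi,\tau)$ a *grid cut* if

- $\tau=2R_v(1+\rho)^j$ for an integer $j$, and
- each $\alpha_i$ is zero or equals $\Delta_{S_i}(1+\rho)^{j_i}$ for an integer $j_i\ge j_0$.

Here $j_0$ is the largest integer with $(1+\rho)^{j_0}\le\rho$. Let $[B]$ be the convex hull of the grid cuts in $B$.

For $J\ge1$, call $B$ *$J$-regular* if $\tau\ge R_v$ throughout $B$ and the following hold.

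(i) If $(\pi,\tau)\in B$ and $\psi:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz, then $((\psi\circ\pi)/J,\,2J^2\tau)\in B$.

(ii) If $\pi$ is 1-Lipschitz, then $(\pi/J,\,2J^2R_v)\in B$.

Regularity persists when $J$ is increased. If $J\le K$, then (ii) gives

$$\varphi_B(\lambda,z)\ge\tfrac34R_v\lambda+\max_S\Delta_S|z(S)|/K, \tag{5}$$

where the last term is absent at the root.

**Lemma 3.** *(a) A set of valid leaf cuts containing $(\pm s_e,2r_e)$ is 1-regular.*

*(b) If $B_{v'}$ and $B_{v''}$ are $J$-regular, so is $B_v^+$.*

*(c) If $B$ is $J$-regular and $\kappa J\le K$, then $[B]$ is $\kappa J$-regular and*

$$\varphi_B(\kappa^3\lambda,z)\le\kappa^9\varphi_{[B]}(\lambda,z). \tag{6}$$

**Proof.** For (a), take convex combinations with $(0,2r_e)$ and use (3). For (b), property (i) follows by applying the same $\psi$ in both children. Property (ii) follows because a 1-Lipschitz function on $\partial v$ extends to one on all nodes of $v$.

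For (c), we first show that

$$(\pi,\tau)\in B\quad\text{implies}\quad(\pi/\kappa,\kappa^2\tau)\in[B]. \tag{7}$$

Write $\pi=\sum\alpha_i\chi_{S_i}$ and round each $\alpha_i/\kappa$ up or down to an adjacent grid value. Each rounding error is at most $\rho(\alpha_i+\Delta_{S_i})$, and $\pi/\kappa$ is a convex combination of the rounded vectors. Put $p=1-1/\kappa+\rho$. Every rounded vector has the form

$$\pi'=(1-p)\pi+\sum_i(a_i\alpha_i+b_i\Delta_{S_i})\chi_{S_i},\qquad0\le a_i\le2\rho,\quad|b_i|\le\rho .$$

By regularity, $B$ contains each of the vectors $\alpha_i\chi_{S_i}/K$, $\pm\Delta_{S_i}\chi_{S_i}/K$ and $0$, paired with $2K^2\tau$. The weights $Ka_i$ and $K|b_i|$ sum to at most $3Kk\rho\le p$. Convexity therefore gives

$$\bigl(\pi',(1+p(2K^2-1))\tau\bigr)\in B.$$

Since $p\le\frac98(\kappa-1)$, we have $(1+p(2K^2-1))(1+\rho)\le\kappa^2$. Rounding the last coordinate up thus gives a grid cut with last coordinate at most $\kappa^2\tau$. This proves (7), and hence the regularity of $[B]$.

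Finally, (7), (5) and Bernoulli's inequality give

$$
\begin{aligned}
\varphi_B(\kappa^3\lambda,z)&\le\kappa\varphi_{[B]}(\lambda,z)+3\kappa(\kappa^2-1)R_v\lambda\\
&\le\kappa\bigl(1+4(\kappa^2-1)\bigr)\varphi_{[B]}(\lambda,z)\le\kappa^9\varphi_{[B]}(\lambda,z).\qquad\square
\end{aligned}
$$

### Algorithm A

Initially $B_e$ is generated by the grid cuts $(\pm s_e,2r_e)$, and $B_v=[B_v^+]$ for every other block.

By (5), $\{(\lambda,z):\lambda\ge0,\ \varphi_v(\lambda,z)\le1\}$ is a polytope. Its nonzero vertices are the *items* of $v$. By Carathéodory's theorem, each pair $(\lambda,z)$ is a nonnegative combination of at most $k$ items, with coefficients summing to its value. The block holds a stock of each item, initially zero.

Each leaf has a *load* $\Lambda_e$, initially $r_e$. The load $\Lambda_v$ of any other block is the sum of the loads of its children, updated whenever a call to a child returns. The *lot size* $\theta_v$ is the largest power of two not exceeding $\Lambda_v^{1/4}$.

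**Request**$(v,\lambda,z)$

1. Express $(\lambda,z)$ as a combination of at most $k$ items.
2. While the stock of one of these items is below its coefficient, call Order for $\theta_v$ times that item. If the order is accepted, add the ordered amount to the stock. If it is rejected, discard all stock of $v$ and *fail*.
3. Withdraw the required amounts, oldest lots first, and *succeed*.

**Order**$(v,\lambda,z)$, for a block with children, where $c=\varphi_v(\lambda,z)$

1. Find an optimal split $z',z''$ in (4) at the point $(\kappa^3\lambda,z)$.
2. If the minimum exceeds $\kappa^9c$, set $B_v\leftarrow[B_v^+]$ and *reject*.
3. Call Request$(v',\kappa^3\lambda,z')$ and, if it succeeds, Request$(v'',\kappa^3\lambda,z'')$. If both succeed, *accept*. Otherwise discard anything received and return to step 1.

**Order**$(e,\lambda,x)$, for a leaf, where $c=\varphi_e(\lambda,x)$

1. Put $\delta=\eta c/\Lambda_e^2$ and $\lambda'=\kappa^3\lambda+\delta$. Obtain a line $yu+q$ from the subroutine at $u=x/\lambda'$.
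2. If $yx+q\lambda'\le(\kappa^9+2\eta)c$, add $c$ to $\Lambda_e$ and *accept*.
3. Otherwise, if $q<-2c/\delta$, multiply $y$ and $q$ by $2c/(\delta|q|)$. In either case let $B$ be generated by $B_e$ and $(y,3r_e-q)$, set $B_e\leftarrow[B]$ and *reject*.

The algorithm places orders of value $\theta_v$ at the root, whose boundary is empty, until the accepted values of $\lambda$ sum to at least one.

We now establish its complexity and validity. We write $\mathrm{pl}(\Lambda)$ for any quantity bounded by a fixed power of $2+\log\Lambda$.

**Lemma 4.** *At all times the leaf cuts are valid, every $B_v$ is $K$-regular, and $B_v\subseteq B_v^+$ for blocks with children. The sets $B_v$ only grow. The number of items of $v$, its number of rejections so far, and the work to recompute $B_v$ and its items are all $\mathrm{pl}(\Lambda_v)$.*

**Proof.** Scaling a line by a factor between zero and one keeps it below the positive function $W_e$, so leaf cuts are valid. Old grid cuts survive each recomputation. Induction on height gives the growth and the inclusion, and Lemma 3 gives regularity.

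We claim that every rejection strictly enlarges $B_v$. By (6), it suffices to show that the set being rounded gives $(\kappa^3\lambda,z)$ a value above $\kappa^9c$. For a block with children this is the rejection test. At a leaf, before scaling,

$$yx+q\kappa^3\lambda>(\kappa^9+2\eta)c-q\delta .$$

Since $q\le2r_e$, we have $q\delta\le2\eta c$, which settles the case without scaling. If the line is scaled, the left side exceeds $|q|\delta$ beforehand, and so exceeds $2c>\kappa^9c$ afterwards.

Every cut added at a leaf has $\tau\le3r_e+2\Lambda_e^2/\eta\le3\Lambda_e^2/\eta$. By (3), $|y|\le3\Lambda_e^3s_e/\eta$ throughout $B_e$. The inclusions $B_v\subseteq B_v^+$ extend any price vector of $B_v$ to all nodes of the block with these bounds on the arcs. Hence $\alpha_i\le3\Lambda_v^3\Delta_{S_i}/\eta$.

The least grid value of $\tau$ accompanying a price vector in $B_v$ is at most $3K\Lambda_v^2/\eta$. Indeed, the bounds of the children add, and rounding costs a factor of at most $\kappa$ per level.

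Since $1/\rho=O(\log^2(2|v|))$ and $|v|\le\Lambda_v$, only $\mathrm{pl}(\Lambda_v)$ grid cuts lie in these ranges. Each rejection adds at least one of them. All linear programs involved have a bounded number of variables or of constraints. They can be solved, and the items listed, by enumerating bases in $\mathrm{pl}(\Lambda_v)$ operations. □

**Lemma 5.** *Algorithm A stops after $O(R)$ operations.*

**Proof.** Stop the algorithm at any moment, and let $V_v$ be the total value of the orders accepted at $v$.

Between two rejections, the amount of an item accepted exceeds the amount requested by at most one lot. By Lemma 4, $V_v$ therefore exceeds the total value requested from $v$ by at most $\Lambda_v^{1/4}\mathrm{pl}(\Lambda_v)$.

Call one pass through an order at a block with children a *round*. In an order of value $c$, a round requests value at most $\kappa_v^9c$ from the children. A round that makes requests is accepted, or ends with a rejection at a child, or is still in progress. Thus

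$$V_{v'}+V_{v''}\le\kappa_v^9V_v+\Lambda_v^{1/4}\mathrm{pl}(\Lambda_v)\le\kappa_v^9V_v+O(\Lambda_v^{1/2}).$$

Let $\Lambda$ be the load of the root. By (1) and the Cauchy–Schwarz inequality at each height,

$$\sum_v\Lambda_v^{1/2}=O(\sqrt{m\Lambda}).$$

A root order has value at most $2R\lambda$, because $\tau\ge R$. So the root has accepted value at most $2R+\Lambda^{1/4}$. It follows that, for any family of disjoint blocks,

$$\sum_vV_v=O(R+\sqrt{m\Lambda}). \tag{8}$$

For the family of leaves the left side is $\Lambda-R$. Since $m\le R$, we conclude that $\Lambda=O(R)$, and that the right side of (8) is $O(R)$.

A leaf order or a round costs $\mathrm{pl}(\Lambda_v)$, where the load is taken at its start. This includes decomposing its requests but excludes the orders they cause. Charge the first round of an accepted order, or the accepted leaf order itself, to its value $c\ge\Lambda_v^{1/4}/2$. The charge is $O(c|v|^{-1/8})$. By (1) and (8), these charges sum to $O(R)$.

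All other work at $v$ belongs to initialization, to rejections at $v$ or its children, or to an unfinished order. It totals $\mathrm{pl}(\Lambda_v)=O(\Lambda_v^{1/2})$, which also sums to $O(R)$. These bounds hold at every moment, so the algorithm stops. □

**Theorem 1.** *Under the assumptions of this section, $O(R)$ operations produce a circulation $x$, a tension $y$ and numbers $q_e$ such that $W_e(u)\ge y_eu+q_e$ for all $u$ and*

$$\sum_e\bigl(W_e(x_e)-y_ex_e-q_e\bigr)\le100\eta R.$$

**Proof.** Run Algorithm A. Take the final root cut with least $\tau$, and put $Q=3R-\tau\le2R$. Split this cut down the tree, using $B_v\subseteq B_v^+$. This gives node prices and valid lines $y_eu+q_e$ with $\sum q_e=Q$.

Next assign weights in $[0,1]$ to the accepted orders. Root orders get weight one, except that the last is weighted to make the total $\lambda$ equal to one. Any other order gets the sum of the fractions of it consumed by accepted rounds of its parent, each multiplied by the consumer's weight. Since the oldest lots are used first, the number of such fractions is linear in the number of orders and requests. Both downward passes take $O(R)$ operations.

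Let $(\lambda_v,z_v,c_v)$ be the weighted sum of the orders at $v$ and of their values. Stock is discarded whenever values change, so

$$\lambda_{v'}=\lambda_{v''}=\kappa_v^3\lambda_v,\qquad z_{v'}+z_{v''}=z_v,\qquad c_{v'}+c_{v''}\le\kappa_v^9c_v .$$

Thus the leaf totals $z_e$ form a circulation. Values only increase, so $c_v\le Q$ at the root. Hence $\sum_e(\kappa_e^9+2\eta)c_e\le K^{10}Q$.

Every accepted leaf order satisfies

$$\lambda'W_e(x/\lambda')\le(\kappa^9+2\eta)c+\eta\lambda' .$$

Because $c\le\Lambda_e$, it also satisfies $\delta\le2\eta\bigl(1/\Lambda_e-1/(\Lambda_e+c)\bigr)$. The numbers $\delta$ of the accepted orders at one leaf therefore sum to at most $2\eta$. So the weighted sum of the $\lambda'$ at each leaf lies between $1$ and $M=K^3+2\eta$.

Put $x_e=z_e/M$. This is a convex combination of the points $x/\lambda'$ and the point $0$, where $W_e(0)\le2r_e$. By convexity,

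$$\sum_eW_e(x_e)\le K^{10}Q+\eta m+2(M-1)R\le Q+100\eta R .$$

The theorem follows from $\sum y_ex_e=0$. □

## An $O(m\log(mCU/\varepsilon))$ algorithm for solving (P2)

As in [10], we change costs by node prices, which leaves the optimal flows unchanged. Here this is done in every phase. The point that needs care is to restore (2), with $R=O(m)$, each time.

Put $P=mC$. Extend each $f_e$ continuously to the real line, with slope $-P$ below $l_e$ and slope $P$ above $u_e$. We maintain a flow $\bar x$ satisfying the balance equations, a tension $\bar y$ and a scale $\mu>0$. Each arc has a flow margin $\omega>0$, a price margin $\sigma>0$ and a gap bound $g$.

Omitting the arc index, define

$$D(u)=f(\bar x+u)-f(\bar x)-\bar yu,\qquad D^*(y)=\sup_u\{yu-D(u)\},$$

$$F(x,a)=\frac{D(x+a)+D(x-a)}2,\qquad G(y,b)=\frac{D^*(y+b)+D^*(y-b)}2,$$

$$\Gamma(x,a,y,b)=F(x,a)+G(y,b)-xy .$$

Both $F$ and $G$ are jointly convex, and are nondecreasing in the second argument when it is nonnegative. Substitution shows that $\Gamma$ depends only on $\bar x+x$, $a$, $\bar y+y$ and $b$. Also put

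$$\hat\omega=\frac{\mu}{256\sigma},\qquad\hat\sigma=\frac{\mu}{256\omega},\qquad\nu=\hat\omega\hat\sigma .$$

The invariants are

$$\Gamma_e(0,\omega_e,0,\sigma_e)\le g_e,\qquad\sum_eg_e\le m\mu,\qquad\sum_e\nu_e\le m\mu/16 . \tag{9}$$

Since $D(0)=0$, we have $D^*\ge0$ and $F(0,\omega)\ge0$. Hence $D^*(0)\le g$ and $D^*(\pm\sigma)\le2g$. The two numbers $D(\pm\omega)+D^*(0)$ are nonnegative and have mean at most $g$. Consequently

$$D(u)\ge-g,\qquad D(u)\ge\sigma|u|-2g,\qquad D(u)\le2g\ \text{ if }|u|\le\omega . \tag{10}$$

The first inequality shows that $\bar x$ is within $m\mu$ of optimal for the extended costs.

A phase uses the modified cost

$$E(x)=\min_{0\le a\le\hat\omega}\{F(x,a)-\hat\sigma a\}.$$

It is convex and satisfies $D-\nu\le E\le D$. Define

$$r=1+\frac{4g+2^{17}\nu}{\mu},\qquad s=\frac\sigma\mu,\qquad W=r+\frac{E+2g+\nu}{\mu},\qquad\eta=10^{-10}. \tag{11}$$

**Lemma 6.** *If (9) holds, then (11) is an instance of (P3) with $R\le10^4m$, and the required subroutine exists.*

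**Proof.** We have $r\ge(4g+\nu)/\mu$ and $r\ge2^{16}\nu/\mu=\mu/(\omega\sigma)$. So (10) implies (2). The bound on $R$ follows from (9).

Fix $x$. Oracle calls at $x\pm a$ give a supporting plane of the function $F(x,a)-\hat\sigma a$. Its slope in $a$ is at least $-\hat\sigma$, and equals $-\hat\sigma$ at $a=0$ if one subgradient is used twice. If the slope at $\hat\omega$ is nonpositive, the restriction of that plane to $a=\hat\omega$ supports $E$ at $x$.

Otherwise bisect until we have $a_1<a_2$, with slopes negative and nonnegative respectively, and $\hat\sigma(a_2-a_1)\le\eta\mu$. This takes $O(\log(2r))$ steps. A convex combination of the two planes is independent of $a$, so it is a line below $E$. Both planes are at least $E(x)-\eta\mu$ at $(x,a_2)$, and hence so is the line at $x$. □

### Algorithm B

1. Find a feasible flow $\bar x$ by Lemma 2, or report infeasibility. Set $\bar y=0$, $\omega=U$, $\sigma=P$ and $g=\mu=3PU$.
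2. **While** $m\mu>\varepsilon$, perform the following phase.

   (a) Apply Theorem 1 to (11). In the units of $E$, this gives a circulation $x$, a tension $y$ and lines $y_eu+q_e\le E_e(u)$.

   (b) With one more subroutine call per arc, find upper bounds $\gamma_e$ on $E_e(x_e)-y_ex_e-q_e$ that are accurate to within $\eta\mu$.

   (c) On each arc choose the first case that applies:
   $$(a,b)=\begin{cases}(0,0)&\text{if }\gamma\ge\nu/4,\\(\hat\omega/2,0)&\text{if }F(x,\hat\omega/2)-yx-q\le\gamma+\nu,\\(0,\hat\sigma/2)&\text{otherwise.}\end{cases}$$

   (d) Update
   $$\bar x\leftarrow\bar x+\tfrac34x,\quad\bar y\leftarrow\bar y+\tfrac34y,\quad\omega\leftarrow\tfrac14\omega+\tfrac34a,\quad\sigma\leftarrow\tfrac14\sigma+\tfrac34b,$$
   $$g\leftarrow\tfrac14g+\tfrac34(\gamma+\nu)+\tfrac3{16}xy,\qquad\mu\leftarrow\mu/2 .$$
3. Let $N$ be the total amount by which $\bar x$ violates the arc bounds. By Lemma 2, find a feasible flow that differs from $\bar x$ by at most $N$ on every arc, and return it.

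**Lemma 7.** *Step 1 establishes (9), and each phase preserves it.*

**Proof.** Initially $P|u|-2PU\le D(u)\le P|u|$. Thus $\Gamma(0,U,0,P)\le3PU$, and $\nu=3\mu/2^{16}$. This gives (9).

In a phase, Theorem 1 and Lemma 6 give $\sum\gamma_e\le m\mu/1000$. We claim that on every arc

$$\Gamma(x,a,y,b)\le\gamma+\nu. \tag{12}$$

Let $a^*$ attain the minimum defining $E(x)$. Then

$$F(x,a^*)-yx-q\le\gamma+\hat\sigma a^*\le\gamma+\nu .$$

By monotonicity, $F(x,a)-yx\le q+\gamma+\nu$ in all three cases, and $a^*<\hat\omega/2$ in the third. It remains to show that $G(y,b)\le-q$.

The function $H(\alpha)=\inf_u\{F(u,\alpha)-yu\}$ is even and convex. From the definitions,

$$G(y,b)=\sup_{\alpha\ge0}\{b\alpha-H(\alpha)\},\qquad H(\alpha)\ge q+\hat\sigma\alpha\ \text{ on }[0,\hat\omega].$$

Since $H$ is least at zero, this settles $b=0$. In the third case, $H(a^*)\le q+\gamma+\hat\sigma a^*$ and $\gamma<\nu/4$. The chord of $H$ from $a^*$ to $\hat\omega$ therefore has slope at least

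$$\hat\sigma-\frac{\gamma}{\hat\omega-a^*}\ge\frac{\hat\sigma}2 .$$

By convexity, $H(\alpha)\ge q+\hat\sigma\alpha/2$ for all $\alpha\ge0$. This proves (12).

Convexity of $F$ and $G$ now gives

$$\Gamma\left(\tfrac34x,\tfrac{\omega+3a}4,\tfrac34y,\tfrac{\sigma+3b}4\right)\le\tfrac14g+\tfrac34(\gamma+\nu+xy)-\tfrac9{16}xy .$$

The right side is the new $g$, so the first invariant holds. Since $\sum x_ey_e=0$, the new gap bounds sum to at most

$$m\mu\left(\tfrac14+\tfrac34\left(\tfrac1{1000}+\tfrac1{16}\right)\right)\le m\mu/2 .$$

In the first case of step (c), the new $\nu$ equals $4\nu\le16\gamma$. In the other two cases, the new product $\omega\sigma$ is at least $\frac3{32}\cdot\frac{\mu}{256}$, so the new $\nu$ is at most $\mu/96$. The new values of $\nu$ thus sum to at most $m\mu(\frac{16}{1000}+\frac1{96})\le m\mu/32$. These are the last two invariants for the scale $\mu/2$. □

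**Theorem 2.** *Let the treewidth be bounded by a constant, and let $0<\varepsilon\le CU$. In $O(m\log(mCU/\varepsilon))$ operations, Algorithm B either shows that (P2) is infeasible or returns a feasible flow whose cost is within $\varepsilon$ of the minimum.*

**Proof.** There are $O(\log(m^2CU/\varepsilon))$ phases, each taking $O(m)$ operations. Together with Lemmas 1 and 2, this gives the operation count. After the last phase, the extended cost of $\bar x$ exceeds the optimum of (P2) by at most $\varepsilon$.

To see that the flow sought in step 3 exists, take any feasible $x^0$. Decompose $x^0-\bar x$ into cycle flows that agree with it in sign on every arc. For each violated arc, select portions of the cycles through it whose sum equals its violation. Add to $\bar x$ the largest portion selected from each cycle. The result lies between $\bar x$ and $x^0$ on every arc and has no violation. The portions total at most $N$.

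On each arc, the returned flow is within $N$ of the point of $[l_e,u_e]$ nearest to $\bar x_e$. Its cost exceeds the total cost of these points by at most $mCN=PN$. It is therefore no greater than the extended cost of $\bar x$. □

**Corollary 1.** *Suppose in addition that the bounds and net inflows are integers. Let the costs be integer valued convex functions on the integers, whose consecutive values differ by at most $C$, where $C,U\ge1$. Then an optimal integer flow is found in $O(m\log(mCU))$ operations.*

**Proof.** Interpolate the costs linearly and take $\varepsilon=1/2$. A flow with integer net inflows can be rounded up or down on each arc in $O(m\log m)$ operations, preserving the inflows and not increasing a given linear cost [16]. Our costs are linear on the unit intervals concerned. The rounded flow has integer cost within $1/2$ of the minimum, so it is optimal. □

**Corollary 2.** *Consider (P1) with uncertain data on an explicitly given scenario tree with $n\ge2$ nodes, with slopes bounded by $C$ and ranges by $U$. For $0<\varepsilon\le CU$, a feasible policy within $\varepsilon$ of the least expected cost, if one exists, is found in $O(n\log(nCU/\varepsilon))$ operations.*

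**Proof.** Regard cumulative production as a price on each tree node, and add a node of price zero adjacent to all of them. Each production quantity, and each inventory level up to a constant, is the price difference on one edge of this graph. The graph is series-parallel and has no bridge. Its tensions are the circulations of its planar dual, which is also series-parallel. Apply Theorem 2 to the dual, with costs weighted by probabilities. □

## A lower bound

We apply the resisting oracle argument of [19] in each period.

**Theorem 3.** *A deterministic algorithm that solves every instance of (P1) with $T\ge2$ periods, slopes bounded by $C$ and ranges at most $U$ to within $\varepsilon$ makes at least*

$$(T-1)\log_{16}\frac{(T-1)CU}{64\varepsilon}$$

*oracle calls in the worst case.*

**Proof.** Take $a_t=0$, $K_t=U$, $d_t=S_t=U/2$ and $\beta_t=0$. Then $I_1,\dots,I_{T-1}$ can be chosen independently in $[0,U/2]$.

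For each of these periods the adversary keeps a convex function $h$ and an interval $[c-d,c+d]$. On this interval $h(u)=b+s|u-c|$, and its interior contains no earlier query. Initially $c=d=U/4$, $s=C$ and $b=0$.

Suppose a query is made at a point not less than $c$; the other case is symmetric. Replace $h$ by

$$\max\left\{h(u),\ b+\frac{sd}2+\frac s4\left|u-c+\frac d4\right|\right\}$$

and answer with the new function. The second term is the maximum on $[c-d/2,c]$, which becomes the new interval. It is strictly smaller than the first wherever $|u-c|\ge d$, so all earlier answers remain correct. The product $sd$ is divided by 16.

After the algorithm stops, treat its output in each period as one more query. If it made $Q_t$ calls in period $t$, its error there is at least $(CU/64)16^{-Q_t}$. These errors sum to at most $\varepsilon$. Convexity of the exponential function gives the bound on $\sum Q_t$. □

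Since (P1) has $\Theta(T)$ arcs, Theorem 3 matches Theorem 2 up to a constant factor for all large $T$ and all $\varepsilon\le CU$.

## Concluding remarks

We have determined the deterministic oracle and arithmetic complexity of single product convex cost planning with a fixed number of facilities and bounded lead times. For $\varepsilon\le CU$ it is $\Theta(T\log(TCU/\varepsilon))$. Up to a constant factor, coupling the periods through inventories, backorders and shipments costs nothing beyond minimizing each cost function separately.

The constant in our bound is very large and grows rapidly with the treewidth. We have made no computational tests and claim no practical advantage. The algorithm is not strongly polynomial. Lemma 3 uses the fact that prices act through their differences along arcs, so the proof does not cover several products sharing a capacity. Whether the same bound holds for such models remains open.

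## References

[1] Ahuja, R.K., and Hochbaum, D.S., "Solving linear cost dynamic lot-sizing problems in O(n log n) time", *Operations Research* 56 (2008) 255–261.

[2] Bodlaender, H.L., "A linear-time algorithm for finding tree-decompositions of small treewidth", *SIAM Journal on Computing* 25 (1996) 1305–1317.

[3] Booth, H., and Tarjan, R.E., "Finding the minimum-cost maximum flow in a series-parallel network", *Journal of Algorithms* 15 (1993) 416–446.

[4] Bowman, E.H., "Production scheduling by the transportation method of linear programming", *Operations Research* 4 (1956) 100–103.

[5] Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., and Sachdeva, S., "Maximum flow and minimum-cost flow in almost-linear time", *Proceedings of FOCS* (2022).

[6] Full version of [5], arXiv:2203.00671.

[7] Dong, S., Jiang, H., Lee, Y.T., Padmanabhan, S., and Ye, G., "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity", *Proceedings of NeurIPS* (2022).

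[8] Dong, S., Lee, Y.T., and Ye, G., "A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path", *Proceedings of STOC* (2021).

[9] Dong, S., and Ye, G., "Faster min-cost flow and approximate tree decomposition on bounded treewidth graphs", arXiv:2308.14727.

[10] Erenguc, S.S., and Tufekci, S., "A transportation type aggregate production model with bounds on inventory and backordering", *European Journal of Operational Research* 35 (1988) 414–425.

[11] Garg, N., and Könemann, J., "Faster and simpler algorithms for multicommodity flow and other fractional packing problems", *SIAM Journal on Computing* 37 (2007) 630–652.

[12] Hagerup, T., Katajainen, J., Nishimura, N., and Ragde, P., "Characterizing multiterminal flow networks and computing flows in networks of small treewidth", *Journal of Computer and System Sciences* 57 (1998) 366–375.

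[13] Halman, N., Klabjan, D., Mostagir, M., Orlin, J., and Simchi-Levi, D., "A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand", *Mathematics of Operations Research* 34 (2009) 674–685.

[14] Hochbaum, D.S., "Lower and upper bounds for the allocation problem and other nonlinear optimization problems", *Mathematics of Operations Research* 19 (1994) 390–409.

[15] Hochbaum, D.S., and Shanthikumar, J.G., "Convex separable optimization is not much harder than linear optimization", *Journal of the ACM* 37 (1990) 843–862.

[16] Kang, D., and Payor, J., "Flow rounding", arXiv:1507.08139.

[17] Klein, M., "A transportation model for production planning with convex costs", *IIE Transactions* 15 (1983) 272–274.

[18] "Maximum flow and minimum-cost flow in near-linear time", arXiv:2612.21496.

[19] Nemirovsky, A.S., and Yudin, D.B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

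[20] Sherman, J., "Generalized preconditioning and undirected minimum-cost flow", *Proceedings of SODA* (2017).

[21] Veinott, A.F., Jr., "Production planning with convex costs: A parametric study", *Management Science* 10 (1964) 441–460.

[22] Vidal, T., Gribel, D., and Jaillet, P., "Separable convex optimization with nested lower and upper constraints", *INFORMS Journal on Optimization* 1 (2019) 71–90.
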